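# Clustering Mixtures of RUMs at the Optimal Observation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact clustering of $N$ rankings of $n$ items drawn from a heterogeneous mixture of $k$ Random Utility Models (RUMs), when each pairwise comparison is revealed with probability $p$. Let $\Gamma$ be the separation of the component centers and $\tau$ their sub-Gaussian parameter. For balanced mixtures and every fixed $\epsilon>0$, we give an algorithm with polynomial time and sample complexity that succeeds when
$$\Gamma^2\gtrsim_\epsilon\big(1/p+\tau^2\min\{k,n\}^{\epsilon}\big)\log N .$$
It needs no eigengap and no knowledge of the noise distributions. The theorem of Shah and Song requires an eigengap and $\Gamma^2\gtrsim r(1+\tau^2)p^{-2}\log^2(nN)$, where $r$ is the rank of the centers. We show that $\Gamma^2\gtrsim(1/p+\tau^2)\log N$ is necessary, and we give statistical query evidence that the remaining factor is needed for efficiency. The main tool is a domination inequality for the tensor product of a sub-Gaussian vector with a vector that may depend on it arbitrarily.

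## 1 INTRODUCTION

A RUM produces a ranking by sorting independent noisy scores. Gumbel noise gives the Multinomial Logit (MNL) model, and Gaussian noise gives Thurstone's model. A population with several kinds of preferences is described by a mixture of RUMs. The mixture is *heterogeneous* if the noise law may change from one component to another. Once the users have been clustered, each component can be learned separately.

Shah and Song (2018) showed that PCA followed by single linkage recovers the clusters from randomly revealed comparisons. Their theorem assumes a lower bound on the least nonzero singular value $\sigma_r$ of the mean matrix, together with
$$\Gamma\gtrsim\frac{(1+\tau)\log(nN)}{p}\Big(\sqrt r+\frac{n^2(1+\tau)}{p\,\sigma_r}\Big).\tag{1}$$
In their examples this amounts to about $\sqrt r\,n^{1.5}\log n$ comparisons per user. They asked how small $p$ can be, and whether one can get past the factor $\sqrt r$. We answer both questions.

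### 1.1 Our Contributions

The data contain two kinds of noise: the randomness of the ranking, and the randomness of the mask that hides comparisons. We show that they have different computational costs.

The mask contributes only $(\log N)/p$ to the squared separation, however many components there are (Theorem 1). This is optimal up to a constant (Proposition 1). The ranking contributes its optimal term $\tau^2\log N$, times an arbitrarily small power of $\min\{k,n\}$. Proposition 2 indicates that such a power is unavoidable in polynomial time.

Theorem 2 gives a version in which the number of users is nearly linear in the dimension. For the examples of Shah and Song with a bounded number of balanced components, $O(\log n)$ comparisons per user and $O(n\log^4n)$ in total suffice. Their bound on the total is $O(n^{5.5}\log n)$.

To overcome the mask, we use moments of order $\log k$, compressed one factor at a time. The obstacle is the ranking noise. Its law is unknown, its coordinates are dependent, and its Euclidean norm may far exceed $\Gamma$, so it can dominate these moments. Lemma 4 shows that each moment matrix we meet is dominated by a small multiple of the identity plus a matrix of bounded *partial trace*. We compute such a dominating matrix and apply PCA to it.

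### 1.2 Related Work

**RUM and RUM Learning.** Oh and Shah (2014) learn MNL mixtures under incoherence assumptions. Wu et al. (2015) approximately cluster Bradley–Terry mixtures with independent comparisons by using net-win vectors. We borrow their projection in Section 5. Nguyen and Zhang (2023) analyze spectral clustering of complete Plackett–Luce rankings without an eigengap.

**Spectral Clustering.** General guarantees for PCA-based clustering require a separation that grows as a fixed power of $k$ (Vempala and Wang, 2004). Zhang and Zhou (2024) give a refined analysis for sub-Gaussian mixtures. Even (2026) studies isotropic Gaussian mixtures with missing entries. He obtains statistical thresholds through a combinatorial estimator, and low-degree thresholds in high dimension.

**Method of Moments.** The closest algorithms are those of Liu and Li (2022) and Diakonikolas and Kane (2024). They cluster spherical Gaussians in polynomial time at separation $\log^{1/2+c}k$ and, for comparable pairwise distances, $\sqrt{\log k}$, respectively. We take two ideas from them: working with differences of samples, and compressing a tensor by iterated projections. Their methods use a known or sampleable noise law to remove the noise from the moments. This is unavailable for RUMs.

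**Sum-of-Squares Certificates.** Building on Hopkins and Li (2018) and Kothari et al. (2018), Diakonikolas et al. (2024) cluster arbitrary fully observed sub-Gaussian mixtures at separation $k^\epsilon$. Applied to masked vectors, their guarantee charges the factor $k^\epsilon$ to the mask as well. We use their certificate in one preprocessing step. We also follow them in using Talagrand's comparison theorem to handle an unknown sub-Gaussian law.

## 2 MODEL AND PROBLEM

**Generative Model.** In a RUM, the $n\ge2$ items receive independent, almost surely distinct random scores. Let $d=\binom n2$. We encode the ranking by $X\in\{\pm\frac12\}^d$, where $X_{ab}=\frac12$ if $a$ scores above $b$, for $a<b$.

Each of $N$ independent users picks one of $k$ RUMs and draws a ranking from it. All mixing weights are at least $w\in(0,\frac12]$. Component $i$ has mean $\mu_i$ and satisfies
$$\mathbb E\,e^{\langle v,X-\mu_i\rangle}\le e^{\tau^2\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^d.\tag{2}$$
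We then say that $X-\mu_i$ is $\tau$-sub-Gaussian. By the bounded differences argument of Shah and Song, every RUM satisfies (2) with $\tau^2=n/2$. Our upper bounds use only (2) and $X\in[-\frac12,\frac12]^d$.

**Model for Observations.** Each coordinate of each user's vector is revealed independently with probability $p$.

**Notation.** Let $L=\log(nN)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $P_V$ is the projection onto $V$. For a matrix $Z$ on $\mathbb R^\rho\otimes\mathbb R^D$, the partial trace is
$$\operatorname{tr}_2Z=\sum_e(I\otimes e)^\top Z(I\otimes e),$$
where $e$ runs over any orthonormal basis of $\mathbb R^D$. A *core* is a linear map $A:\mathbb R^\rho\otimes\mathbb R^D\to\mathbb R^{\rho'}$. We write $A(x)$ for the matrix of $y\mapsto A(y\otimes x)$. The *width* of $A$ is $\max\{\|A\|^2,\|\operatorname{tr}_2A^\top A\|\}$.

**Problem Statement.** We are given the observations, $p$, $w$, a subspace $V_0\subseteq\mathbb R^d$, and a number $\Gamma$ such that
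$$\|P_{V_0}(\mu_i-\mu_j)\|\ge\Gamma\qquad\text{for all }i\ne j.$$
By default $V_0=\mathbb R^d$. We must output the partition of the users by component. The number $k$ is not given.

## 3 ALGORITHM

Fix $\epsilon\in(0,1]$ and set
$$t=\lceil\log_2(1/w)\rceil,\qquad \Lambda=2^{150t/\epsilon},\qquad\gamma=2^{-85/\epsilon}.$$

A pair of users from components $i,j$, with rankings $X,X'$, has *type* $(i,j)$ and mean difference $\Delta=\mu_i-\mu_j$. A *view* of the pair at rate $p'$ is
$$(X\circ E-X'\circ E')/p',$$
where $E,E'$ have independent Bernoulli$(p')$ entries and $\circ$ is the entrywise product. By Lemma 1, we can simulate conditionally independent views whose rates sum to at most $p$. Every pair has a view $x_0$ at rate $p/2$. A *fresh* pair consists of two users not used before.

We build a list $\mathcal U$ of linear tests. Let $\operatorname{sc}(x)=\max_{v\in\mathcal U}|\langle v,x\rangle|$, with value $0$ for the empty list.

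**Algorithm 1: Clustering.**

1. Split the users into three nearly equal parts. Run Step 2 on each part, starting from an empty list.
2. Let $J\ge1$ be minimal with $2^J\Gamma\ge n$. For $R=2^J\Gamma,\dots,4\Gamma,2\Gamma$, perform $\lceil8(w^{-2}+10L)\rceil$ rounds. In each round:
   - Say that a pair *passes* if $\operatorname{sc}(x_0)\le3\gamma R/8$.
   - Take $V=V_0$, or obtain $V$ from Algorithm 3 when Theorem 1 calls for it.
   - Run Algorithm 2. In each returned vector, set to zero all coordinates of magnitude above $1/(\gamma\Gamma)$. Add the results to $\mathcal U$.
3. Join two users if $\operatorname{sc}(x_0)\le\gamma\Gamma/4$, using the list of a part that contains neither. Output the connected components.

**Algorithm 2: Finding directions.** Let $D=\dim V$; if $D=0$, return nothing. Identify $V$ with $\mathbb R^D$, and set
$$m=\min\big\{25t,\ \max\{1,\lceil\tfrac\epsilon2\log_4D\rceil\}\big\},\qquad\nu=4^{-m}.$$
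Give each pair further views $x_1,x_1',\dots,x_t,x_t'$ at rate $p/(4t)$. Project these onto $V$ and divide them by $R$.

We grow a tree whose nodes are sequences $\mathbf b=(b_1,\dots,b_s)$ with $s\le t$ and $0\le b_j\le m$. A node is *kept* if $|\mathbf b|:=\sum_j b_j\le24t$. The cores along its path define
$$H_{\mathbf b}(x_1,\dots,x_s)=A_s(x_s)\cdots A_1(x_1).$$
At the root, $H=1\in\mathbb R$.

1. For $s=1,\dots,t$, draw $\lceil\Lambda^9DL\rceil$ fresh pairs. At every kept node $\mathbf b$ of depth $s-1$:
   - Let $z=H_{\mathbf b}(x_1,\dots,x_{s-1})\otimes x_s$, and define $z'$ likewise from the primed views. Let $\widehat S$ be the average of
   $$\tfrac12(zz'^\top+z'z^\top)\,\mathbf 1\{\text{pass},\ \|z\|^2\le\Lambda^6D,\ \|z'\|^2\le\Lambda^6D\}.$$
   - Find $Z\succeq0$ with $\operatorname{tr}_2Z\preceq4I$ and $\widehat S\preceq Z+\frac34\nu I$. Put $T=Z+\nu I$.
   - Split the spectrum of $T$ into bands. Band $0$ is $[1,\infty)$, and band $b$ is $[4^{-b},4^{1-b})$ for $1\le b\le m$. For each nonempty band, let the columns of $O_b$ be an orthonormal basis of its spectral subspace. Create child $b$ with core $O_b^\top T^{-1/2}$.
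2. Draw $\lceil3\Lambda^2\rceil$ fresh pairs. For each pair and each kept node of depth $s\ge1$, return an orthonormal basis of right singular vectors of $v\mapsto H_{\mathbf b}(x_1,\dots,x_{s-1},v)$, viewed as vectors in $\mathbb R^d$.

**Algorithm 3: Reducing the dimension.** Set $q=\lceil2/\epsilon\rceil$ and $\eta=w^264^{-q}/8$.

1. Draw $\lceil160(5d)^{2q}/\eta^2\rceil$ fresh pairs, with further views $x_1,\dots,x_{2q}$ at rate $p/(4q)$, divided by $R$. Let $\widehat\Psi(v)$ be the average of $\mathbf 1\{\text{pass}\}\prod_{s=1}^{2q}\langle v,x_s\rangle$.
2. Find $B\succeq0$ with $\operatorname{tr}B\le4^q$ such that $\|v\|^{2q-2}v^\top Bv+\eta\|v\|^{2q}-\widehat\Psi(v)$ is a sum of squares.
3. Return the span $V$ of the eigenvectors of $B$ with eigenvalue above $\eta$.

If either semidefinite program fails, the round ends without changing the list.

## 4 MAIN RESULTS

### 4.1 Theorem Statement

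Below, $C_\epsilon$ is a sufficiently large constant depending only on $\epsilon\in(0,1]$.

**Theorem 1.** *Let $V_0=\mathbb R^d$. Suppose that $N\ge(n/w)^{C_\epsilon}$ and*
$$\Gamma^2\ge C_\epsilon\Big(\frac1p+\tau^2\min\{1/w,n\}^\epsilon\Big)\log N.\tag{3}$$
*Run Algorithm 1, using Algorithm 3 when $1/w<n$. It takes time polynomial in $n$ and $N$, and it recovers the partition exactly with probability at least $1-1/N$.*

Without Algorithm 3, far fewer users are needed.

**Theorem 2.** *Let $D_0=\dim V_0\ge1$. Suppose that $N\ge w^{-C_\epsilon}D_0L^3$ and*
$$\Gamma^2\ge C_\epsilon\Big(\frac1p+\tau^2\min\{D_0^{\epsilon/2},w^{-100}\}\Big)L.\tag{4}$$
*Then Algorithm 1 with $V=V_0$ has the same guarantees.*

**Remark 1.** Up to constants, (3) is weaker than (1) whenever $r\gtrsim\min\{1/w,n\}^\epsilon$. This includes balanced mixtures with linearly independent centers.

For smaller $r$, an eigengap can be used as follows. Suppose a held-out batch contains every component and has zero-filled data matrix $Y$ and mean matrix $M$. Shah and Song use their eigengap to ensure $\|Y-pM\|\le p\sigma_r(M)/4$. In that case, by Wedin's theorem, the top $r$ right singular vectors of $Y$ span a subspace that preserves distances between centers within a factor $\sqrt{8/9}$. Theorem 2 then applies with $D_0=r$.

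### 4.2 Lower Bounds

**Proposition 1.** *Let $g,W\ge1$ be integers with $2g+W\le n$. There is a uniform mixture of two RUMs that satisfies (2) with $\tau^2=W/2$, and whose centers are at distance $\Gamma$ with $gW/4\le\Gamma^2\le gW/2$, for which the following holds. If*
$$\Gamma^2\le\tfrac1{10}(1/p+\tau^2)\log N,$$
*then every procedure recovers the partition with probability at most $2e^{-N^{2/3}/4}$, even if it knows the mixture.*

Thus the dependence on $p$ in (3) is optimal. When $1/w$ is bounded, the whole condition is optimal up to a constant.

A *statistical query* of tolerance $\alpha$ returns the expectation of a chosen $[-1,1]$-valued function of one user's data, with an adversarial error of at most $\alpha$.

**Proposition 2.** *Fix an integer $q\ge5$, let $n$ be large, and let $p=1$. There are a single RUM and a family of uniform mixtures of $k\le n$ RUMs, with $\tau=\frac12$ and $\Gamma^2\ge n^{1/q}/4$, that have the following property. Distinguishing the single RUM from the family with probability $2/3$ requires more than $n^{q/8}/4$ queries of tolerance $n^{-q/8}$.*

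So within this query model, even detecting the presence of several clusters under a separation like (3) has a cost whose exponent grows as $\epsilon\to0$.

## 5 EXAMPLES

Take $\epsilon=\frac12$ and $\tau^2=n/2$, and assume $L=o(\sqrt n)$.

**Separation of order $n$.** Suppose $\Gamma\ge cn$ for a constant $c>0$. Then (4) holds with $p=O(L/n^2)$. Hence $O(L)$ comparisons per user suffice on average, for arbitrary heterogeneous RUMs, once $N\ge w^{-C}n^2L^3$.

**Separation of expected ranks.** Let $V_0$ be the range of the map $\nabla:s\mapsto(s_a-s_b)_{a<b}$, so that $D_0=n-1$. Since $\nabla^\top\nabla=nI-\mathbf 1\mathbf 1^\top$, we have $\|P_{V_0}\Delta\|^2=\|\nabla^\top\Delta\|^2/n$. Moreover, $(\nabla^\top X)_a$ is the centered rank of item $a$. The projected distance between two centers is therefore the root mean square difference of their expected ranks. If this is at least $cn$, then $N\ge w^{-C}nL^3$ users with $O(L)$ comparisons each suffice.

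Both examples of Shah and Song have this property with high probability, at a fixed noise level. In the MNL example, the expected ranks are within $O(1)$ of independent uniform permutations. In the Gaussian example, the centers are a constant multiple of $\nabla u$, for independent uniform $u\in\{\pm\frac12\}^n$.

## 6 DISCUSSION

We have determined the optimal dependence on $p$ for exact clustering, and replaced $\sqrt r$ by an arbitrarily small power that multiplies only the ranking noise.

**Number of Users.** Unlike the theorem of Shah and Song, ours require a number of users polynomial in $1/w$. The exponent and the constants are very large, and the algorithm is not practical as stated. We do not determine the optimal exponent.

**Standard Noise Laws.** Our lower bounds use item-dependent noise. Whether the factor $\min\{k,n\}^\epsilon$ can be removed for MNL mixtures is not settled here.

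## A Conventions and Cited Results

The letters $C,c$ denote positive absolute constants that may change from line to line. We count real arithmetic operations and treat eigendecomposition as a polynomial-time primitive.

An event is *negligible* if its probability is at most $(nN)^{-10}$. The individual tail bounds below give probability at most $(nN)^{-20}$ when $C_\epsilon$ is large, and we take unions over fewer than $(nN)^{10}$ of them.

We use the following known results. Here $\mathsf g$ is a standard Gaussian vector.

**(F1) Talagrand's comparison** (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Let $\xi$ be $\beta$-sub-Gaussian, let $\mathcal K$ be a bounded set containing $0$, and let $z\ge0$. With probability at least $1-2e^{-z}$,
$$\sup_{v\in\mathcal K}\langle v,\xi\rangle\le C\beta\Big(\mathbb E\sup_{v\in\mathcal K}\langle v,\mathsf g\rangle+\sqrt z\sup_{v\in\mathcal K}\|v\|\Big).$$

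**(F2) Gaussian series** (Tropp, 2015, Theorem 4.1.1). If $\rho'\times\rho$ matrices $A_e$ satisfy $\|\sum_e A_eA_e^\top\|\le K$ and $\|\sum_e A_e^\top A_e\|\le K$, then $\mathbb E\|\sum_e\mathsf g_eA_e\|\le\sqrt{2K\log(\rho+\rho')}$.

**(F3) Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $W$ be a random symmetric $\rho\times\rho$ matrix with $\|W\|\le M$ and $\|\mathbb EW^2\|\le v$. The average of $N'$ independent copies is at distance at least $x$ from $\mathbb EW$ with probability at most $2\rho\exp\big(-N'x^2/(2v+4Mx/3)\big)$.

**(F4) Certifiability** (Diakonikolas et al., 2024, Theorem 1.6). If $\xi$ is $\beta$-sub-Gaussian, then $(Cq\beta^2)^q\|v\|^{2q}-\mathbb E\langle v,\xi\rangle^{2q}$ is a sum of squares for every integer $q\ge1$.

## B Technical Result: Effect of Missing Values

The first lemma is the mask splitting familiar from matrix completion.

**Lemma 1.** *If $\sum_jp_j\le p$, one can simulate views at rates $p_j$ that are independent given $(X,X')$. Conditionally on $(X,X')$, view $j$ has mean $X-X'$ and covariance at most $I/(2p_j)$.*

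*Proof.* Treat each observed coordinate of each user independently. Assign it to a nonempty set $\mathcal I$ of views with probability
$$p^{-1}\prod_{j\in\mathcal I}p_j\prod_{j\notin\mathcal I}(1-p_j),$$
and otherwise to none. These probabilities sum to at most $\sum_j p_j/p\le1$. The resulting masks are independent with the required laws. The coordinates of a view are conditionally independent, with variance at most $2\cdot\frac1{4p_j}$. ∎

**Lemma 2.** *Fix $v$ with $\|v\|\le1$ and $\|v\|_\infty\le1/(\gamma\Gamma)$. For a pair of any given type,*
$$\Pr\big(|\langle v,x_0-\Delta\rangle|\ge\gamma\Gamma/4\big)\le4\exp\Big(-\frac{c\gamma^2\Gamma^2}{\tau^2+1/p}\Big).$$

*Proof.* The variable $\langle v,X-X'-\Delta\rangle$ is $\sqrt2\tau$-sub-Gaussian. Given $(X,X')$, the variable $\langle v,x_0-(X-X')\rangle$ is a sum of independent centered terms. These are bounded by $1/(p\gamma\Gamma)$ and have total variance at most $1/p$. Apply the sub-Gaussian tail bound to the first variable and Bernstein's inequality to the second, each at level $\gamma\Gamma/8$. ∎

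## C Technical Result: Effect of Ranking Noise

**Lemma 3.** *Let $\xi$ be $\beta$-sub-Gaussian, and let $A$ be a core of width at most $K$. For $z\ge0$,*
$$\Pr\big(\|A(\xi)\|^2>C\beta^2K(\log(\rho+\rho')+z)\big)\le2e^{-z}.$$

*Proof.* Write $A(\xi)=\sum_e\xi_eA_e$. Then $\sum_e A_eA_e^\top=AA^\top$ and $\sum_e A_e^\top A_e=\operatorname{tr}_2A^\top A$. Also $\|A(\xi)\|=\sup_{v\in\mathcal K}\langle v,\xi\rangle$, where
$$\mathcal K=\{(a^\top A_ey)_e:\|a\|,\|y\|\le1\}.$$
This set has radius at most $\|A\|\le\sqrt K$. Now apply (F1) and (F2). ∎

The next lemma is the key step. It does not assume that $h$ and $\xi$ are independent. The duality argument is in the style of those for the noncommutative Grothendieck inequality (see Pisier, 2012).

**Lemma 4.** *Let $\xi\in\mathbb R^D$ be $\beta$-sub-Gaussian. Let $h\in\mathbb R^\rho$ satisfy $\mathbb Ehh^\top\preceq I$ and $\|h\|^2\le\Lambda$ almost surely, where $\Lambda\ge1$. Then there is $Z\succeq0$ with $\operatorname{tr}_2Z\preceq I$ such that*
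$$S_\xi:=\mathbb E(h\otimes\xi)(h\otimes\xi)^\top\preceq C\beta^2\log(4\rho D\Lambda)\,(I+Z).$$

*Proof.* Fix $Q\succeq0$ on $\mathbb R^\rho\otimes\mathbb R^D$, and fix $B\succ0$ with $Q\preceq B\otimes I$. Put
$$G=B+\operatorname{tr}_2Q,\qquad A=Q^{1/2}(G^{-1/2}\otimes I).$$
Then $A^\top A\preceq I$ and $\operatorname{tr}_2A^\top A=G^{-1/2}(\operatorname{tr}_2Q)G^{-1/2}\preceq I$. So $A$ has width at most one.

Let $a=C\beta^2\log(4\rho D\Lambda)$. Integrating the tail bound of Lemma 3 gives $\mathbb E(\|A(\xi)\|^2-a)_+\le a/\Lambda$. Hence
$$\begin{aligned}\operatorname{tr}(QS_\xi)=\mathbb E\|A(\xi)G^{1/2}h\|^2&\le a\,\mathbb E[h^\top Gh]+\Lambda(\operatorname{tr}G)\,\mathbb E(\|A(\xi)\|^2-a)_+\\&\le2a(\operatorname{tr}B+\operatorname{tr}Q).\end{aligned}$$

Let $\mathcal Z=\{Z\succeq0:\operatorname{tr}_2Z\preceq I\}$. Semidefinite duality gives
$$\inf\{\operatorname{tr}B:B\succ0,\ B\otimes I\succeq Q\}=\max_{Z\in\mathcal Z}\operatorname{tr}(QZ),$$
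since both programs are strictly feasible. Therefore
$$\max_{Q\succeq0,\ \operatorname{tr}Q=1}\ \min_{Z\in\mathcal Z}\ \operatorname{tr}\big(Q(S_\xi-2a(I+Z))\big)\le0.$$
Both sets are compact and convex, and the objective is affine in each variable. By the minimax theorem, one $Z\in\mathcal Z$ works for all $Q$. ∎

## D Proof of Theorems 1 and 2

We first analyze one round, conditioning on everything that precedes it. Section D.6 combines the rounds.

### D.1 Setup and bounds on the cores

At scale $R$, call a type *blocked* if $\operatorname{sc}(\Delta)\ge\gamma R/2$. Call it a *target* if $\|P_{V_0}\Delta\|\ge R/2$ and $\operatorname{sc}(\Delta)<\gamma R/4$. Until Section D.6 we assume:

> **(I)** Every type with $\|P_{V_0}\Delta\|>R$ is blocked, and a target exists.

Fix one target. The sample size assumptions give $\Lambda\le N$. A tree has at most $\binom{25t+1}{t}\le\Lambda$ kept nodes, so $|\mathcal U|\le(nN)^2$. Since $R\ge2\Gamma$, Lemma 2 shows that, outside a negligible event, a fresh pair of blocked type does not pass and a fresh pair of the target type passes.

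Condition also on $V$. For a fresh pair, let $\omega$ consist of its type, its rankings and $x_0$. Define
$$\theta=P_V(X-X')/R,\qquad\delta=P_V\Delta/R,\qquad\xi=\theta-\delta.$$
Write $\delta_*$ for the value of $\delta$ at the target. With $\beta^2=2\tau^2/R^2$, the vector $\xi$ is $\beta$-sub-Gaussian given the type, and hence unconditionally. Given $\omega$, the further views in Algorithm 2 are independent, with mean $\theta$ and covariance at most $\sigma^2I$, where $\sigma^2=2t/(pR^2)$.

We have $t\le3L$ and $\nu^{-1}\le\min\{4D^{\epsilon/2},w^{-100}\}$. Also $D\le n^2$ always, and Algorithm 3 returns $D\le4^q/\eta=8\cdot256^qw^{-2}$. So under the hypotheses of either theorem,
$$\sigma^2\le\gamma^2,\qquad\beta^2L\le c_0\gamma^2\nu,\tag{5}$$
where the absolute constant $c_0$ can be made as small as needed by increasing $C_\epsilon$.

**Lemma 5.** *The core of a kept node in band $b$ has width at most $K_b:=6\cdot2^{6b/\epsilon}$. Every kept node of depth $s$ satisfies $5^s\prod_jK_{b_j}\le\Lambda$ and has output dimension at most $\Lambda$.*

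*Proof.* Let $\Pi_b=O_bO_b^\top$. The core satisfies $A^\top A\preceq4^b\Pi_b$.

If $b<m$, then $Z=T-\nu I$ is at least $\frac34\,4^{-b}$ on the band. Thus $\Pi_b\preceq\frac43\,4^bZ$, and $\operatorname{tr}_2\Pi_b\preceq6\cdot4^bI$.

If $b=m$ and the node is kept, then $m\le24t$. The definition of $m$ then gives $D\le2^{4m/\epsilon}$, and trivially $\operatorname{tr}_2\Pi_m\preceq DI$.

In both cases the width is at most $K_b$. The new dimension $\operatorname{tr}\Pi_b$ is at most $K_b$ times the old one. Finally, $30^t2^{144t/\epsilon}\le\Lambda$. ∎

Define decreasing sets of values of $\omega$ by
$$\mathcal G_0=\{\text{the pair passes, its type is not blocked, and }\|\xi\|^2\le D\},$$
$$\mathcal G_s=\mathcal G_{s-1}\cap\{\|A(\xi)\|^2\le\gamma^2K_b\text{ for each kept core }A\text{ of depth }s\text{ and band }b\}.$$
The set $\mathcal G_s$ is determined by the first $s$ batches. Expectations below are over a fresh pair, with the cores held fixed. By (5), Lemma 3 and coordinatewise tail bounds for $\xi$,
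$$\{\text{pass}\}\setminus\mathcal G_s\ \text{ is negligible.}\tag{6}$$
The target type has probability at least $w^2\ge N^{-2}$. So for any fixed unit vector $u$,
$$\Pr\big(\text{target type},\ \mathcal G_s,\ |\langle u,\xi\rangle|\le\tfrac18\big)\ge w^2/2.\tag{7}$$

For a node of depth $s$, write
$$h_{\mathbf b}=H_{\mathbf b}(\theta,\dots,\theta),\qquad y_{\mathbf b}=H_{\mathbf b}(x_1,\dots,x_s).$$
By multilinearity, $\mathbb E[y_{\mathbf b}\mid\omega]=h_{\mathbf b}$.

On $\mathcal G_s$, assumption (I) gives $\|\delta\|\le1$. Every kept core of depth at most $s$ therefore has $\|A(\theta)\|\le2\sqrt{K_b}$. For a view $x$ and a fixed vector $y$,
$$\mathbb E[\|A(x)y\|^2\mid\omega]\le\|A(\theta)y\|^2+\sigma^2y^\top(\operatorname{tr}_2A^\top A)y\le5K_b\|y\|^2.$$
Iterating along the path of a kept node of depth $s$ gives
$$\|h_{\mathbf b}\|^2\le\mathbb E[\|y_{\mathbf b}\|^2\mid\omega]\le\Lambda\qquad\text{on }\mathcal G_s.\tag{8}$$

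### D.2 The programs are feasible

**Lemma 6.** *Outside a negligible event, all programs in Algorithm 2 are feasible, and every created node of depth $s\ge1$, kept or not, satisfies*
$$\mathbb E[\mathbf 1_{\mathcal G_{s-1}}h_{\mathbf b}h_{\mathbf b}^\top]\preceq I.\tag{9}$$

*Proof.* We use induction on $s$. Fix a kept node of depth $s-1$, with vectors $h$ and $y$, and write $\mathcal G=\mathcal G_{s-1}$. We have $\mathbb E[\mathbf 1_{\mathcal G}hh^\top]\preceq I$, trivially at the root and by induction elsewhere. Let
$$S=\mathbb E[\mathbf 1_{\mathcal G}(h\otimes\theta)(h\otimes\theta)^\top].$$

**Step 1: Dominating $S$.** The matrix $Z_0=\mathbb E[\mathbf 1_{\mathcal G}(h\otimes\delta)(h\otimes\delta)^\top]$ satisfies
$$\operatorname{tr}_2Z_0=\mathbb E[\mathbf 1_{\mathcal G}\|\delta\|^2hh^\top]\preceq I.$$
By (8), Lemma 4 applies to $\mathbf 1_{\mathcal G}h$, and its logarithmic factor is at most $CL$. Together with (5), it gives $Z_1\succeq0$ with $\operatorname{tr}_2Z_1\preceq I$ and
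$$S\preceq2Z_0+\tfrac\nu4(I+Z_1)=Z_*+\tfrac\nu4I.$$
Here $Z_*=2Z_0+\frac\nu4Z_1$ satisfies $\operatorname{tr}_2Z_*\preceq3I$.

**Step 2: Estimating $S$.** By (6), outside a negligible event we may replace "pass" by $\mathcal G$ in the definition of $\widehat S$.

On $\mathcal G$ we have $\|\theta\|^2\le4D$. Also $\mathbb E[\mathbf 1_{\mathcal G}\theta\theta^\top]\preceq(2+2\beta^2)I\preceq4I$. Since $y$ and $x_s$ are independent given $\omega$, (8) gives
$$\mathbb E[\|z\|^2\mid\omega]\le5\Lambda D\ \text{ on }\mathcal G,\qquad\mathbb E[\mathbf 1_{\mathcal G}zz^\top]\preceq5\Lambda I.\tag{10}$$

Put $\bar z=\mathbb E[z\mid\omega]=h\otimes\theta$ and $\tilde z=\mathbb E[z\mathbf 1\{\|z\|^2\le\Lambda^6D\}\mid\omega]$. The vectors $z,z'$ are conditionally i.i.d., so each summand of $\widehat S$ has mean $\mathbb E[\mathbf 1_{\mathcal G}\tilde z\tilde z^\top]$. For a unit vector $a$, the conditional Cauchy–Schwarz and Markov inequalities give
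$$\mathbb E[\mathbf 1_{\mathcal G}\langle a,\bar z-\tilde z\rangle^2]\le5\Lambda^{-5}\,\mathbb E[\mathbf 1_{\mathcal G}\langle a,z\rangle^2]\le25\Lambda^{-4}.$$
By (10), both $\mathbf 1_{\mathcal G}\langle a,\bar z\rangle$ and $\mathbf 1_{\mathcal G}\langle a,\tilde z\rangle$ have second moment at most $5\Lambda$. The bias of $\widehat S$ therefore has norm at most $23\Lambda^{-3/2}$. This is below $\nu/8$, because $\nu^2\ge\Lambda^{-1}$.

Each summand has norm at most $\Lambda^6D$. The inequality $(F+F^\top)^2\preceq2(FF^\top+F^\top F)$ and (10) bound its second moment by $5\Lambda^7D\,I$. By (F3), the sampling error exceeds $\nu/8$ with probability at most $2\Lambda De^{-\Lambda L/1000}$. Thus $\|\widehat S-S\|\le\nu/4$ outside a negligible event.

**Step 3: Concluding the induction.** We now have $\widehat S\preceq Z_*+\frac\nu2I$. So $Z_*+I/(2D)$ is feasible with an inverse polynomial margin, and the ellipsoid method finds a feasible point in polynomial time. Any feasible $Z$ satisfies $S\preceq Z+\nu I=T$. Each child therefore satisfies $O_b^\top T^{-1/2}ST^{-1/2}O_b\preceq I$, which is (9). ∎

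### D.3 Some path retains the signal

**Lemma 7.** *Suppose that the conclusion of Lemma 6 holds and $\|\delta_*\|\ge\frac14$. Then some kept node of depth $t$ satisfies*
$$\mathbb E[\mathbf 1_{\mathcal G_t}\|h_{\mathbf b}\|^2]\ge400^{-2t}.$$

*Proof.* Let $u=\delta_*/\|\delta_*\|$ and $\ell=\langle u,\theta\rangle$. We attach a vector $f_{\mathbf b}$ to each node. At the root, $f=1$. If a node has vector $f$ and matrix $T$, its child $b$ receives
$$f^{(b)}=O_b^\top T^{1/2}(f\otimes u).$$
Write $h$ and $h^{(b)}$ for the vectors $h_{\mathbf b}$ of the node and of this child. The bands partition the spectrum of $T$, so
$$\sum_b\langle f^{(b)},h^{(b)}\rangle=\langle f\otimes u,h\otimes\theta\rangle=\ell\,\langle f,h\rangle.\tag{11}$$

For $b\ge1$ we have $\|f^{(b)}\|^2\le4^{1-b}\|f\|^2$. For $b=0$, the partial trace constraint gives
$$\|f^{(0)}\|^2\le(f\otimes u)^\top T(f\otimes u)\le f^\top(\operatorname{tr}_2Z)f+\nu\|f\|^2\le5\|f\|^2.$$
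Hence $\|f_{\mathbf b}\|\le3^s2^{-|\mathbf b|}$ at depth $s$.

Let $\mathcal T$ be the event in (7) with $s=t$. On $\mathcal T$ we have $\ell\ge\frac18$, and $\|\mathbf 1_{\mathcal T}\|_{L^2}\ge w/\sqrt2\ge4^{-t}$. Iterating (11) gives
$$\mathbf 1_{\mathcal T}=\sum_{\text{leaves }\mathbf b}\mathbf 1_{\mathcal T}\,\ell^{-\operatorname{depth}(\mathbf b)}\langle f_{\mathbf b},h_{\mathbf b}\rangle.$$

By (9), a leaf of depth $s$ contributes at most $24^s2^{-|\mathbf b|}$ in $L^2$ norm. The leaves that are not kept have $|\mathbf b|>24t$. Together they contribute at most
$$2^{-12t}\sum_{s=1}^t\Big(\frac{24}{1-2^{-1/2}}\Big)^s\le2\Big(\frac{82}{4096}\Big)^t\le\tfrac12\,4^{-t}.$$
The remaining leaves are kept and have depth $t$. Their weights $2^{-|\mathbf b|}$ sum to at most $2^t$. So they contribute at most $48^t\max_{\mathbf b}\|\mathbf 1_{\mathcal G_t}h_{\mathbf b}\|_{L^2}$, where the maximum is over these leaves. That maximum is therefore at least $\frac12\,192^{-t}\ge400^{-t}$. ∎

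### D.4 Extracting a direction

**Lemma 8.** *Under the hypotheses of Lemma 7, Step 2 of Algorithm 2 returns, with probability at least $1-e^{-3}$, a unit vector $u$ with $|\langle u,\Delta\rangle|\ge\gamma R$ for some type that is not blocked.*

*Proof.* Fix the path supplied by Lemma 7, and take one fresh pair with $\omega\in\mathcal G_t$. Let $y_0=1$, let $F_s$ be the matrix of $v\mapsto A_s(v)y_{s-1}$, and let $y_s=F_sx_s$. Then
$$\|F_s\|_F^2\le K_{b_s}\|y_{s-1}\|^2,\qquad\|F_s\xi\|^2\le\gamma^2K_{b_s}\|y_{s-1}\|^2.$$

Let $\mathcal N_s$ be the event that every singular vector $u$ returned for $F_1,\dots,F_s$ has $|\langle u,\delta\rangle|<\gamma$. Here $\delta$ belongs to this pair's own type. The event is determined by $\omega,x_1,\dots,x_{s-1}$.

On $\mathcal N_s$, the singular value decomposition gives $\|F_s\delta\|\le\gamma\|F_s\|_F$. By (5), on this event,
$$\mathbb E[\|y_s\|^2\mid\omega,x_1,\dots,x_{s-1}]\le\|F_s(\delta+\xi)\|^2+\sigma^2\|F_s\|_F^2\le5\gamma^2K_{b_s}\|y_{s-1}\|^2.$$
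Since $\mathcal N_s\subseteq\mathcal N_{s-1}$, iteration yields $\mathbb E[\mathbf 1_{\mathcal N_t}\|y_t\|^2\mid\omega]\le\gamma^{2t}\Lambda\le2^{-20t}$.

Now split $h_{\mathbf b}=\mathbb E[y_t\mid\omega]$ according to $\mathcal N_t$. Cauchy–Schwarz and (8) give
$$\|h_{\mathbf b}\|^2\le2\cdot2^{-20t}+2\Lambda\Pr(\mathcal N_t^c\mid\omega).$$
Integrate over $\mathcal G_t$ and apply Lemma 7. As $2\cdot2^{-20t}\le\frac12\,400^{-2t}$, we obtain
$$\Pr(\mathcal G_t\cap\mathcal N_t^c)\ge\frac{400^{-2t}}{4\Lambda}\ge\Lambda^{-2}.$$
On this event the pair's type is not blocked, and a suitable vector is returned. Step 2 uses at least $3\Lambda^2$ independent pairs, which proves the claim. ∎

### D.5 Reducing the dimension

**Lemma 9.** *Assume (I) and the hypotheses of Theorem 1, with $1/w<n$. With probability at least $0.8$, Algorithm 3 returns a subspace $V$ with $\|P_V\Delta\|\ge R/4$ for the target.*

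*Proof.* Here we define $\theta,\delta,\xi$ and $\mathcal G_0$ in $\mathbb R^d$, without projection. Statements (6) and (7) hold for $s=0$ as before. Let
$$\Psi(v)=\mathbb E[\mathbf 1_{\mathcal G_0}\langle v,\theta\rangle^{2q}].$$
The views have conditional covariance at most $I$, by (3). So the tensor $\mathbf 1_{\mathcal G_0}x_1\otimes\dots\otimes x_{2q}$ has expected squared norm at most $(5d)^{2q}$. By Chebyshev's inequality and (6), the coefficient tensors of $\widehat\Psi$ and $\Psi$ are within $\eta/4$ in Frobenius norm, with probability at least $0.8$. Assume this. Viewing their difference as a quadratic form in $v^{\otimes q}$ shows that both polynomials $\frac\eta4\|v\|^{2q}\pm(\widehat\Psi-\Psi)$ are sums of squares.

Write $\le_{\rm sos}$ when the difference is a sum of squares. Nonnegative binary forms are sums of squares, so
$$\langle v,\theta\rangle^{2q}\le_{\rm sos}2^{2q-1}\big(\langle v,\delta\rangle^{2q}+\langle v,\xi\rangle^{2q}\big).$$
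For $\|\delta\|\le1$ we have $\langle v,\delta\rangle^2\le_{\rm sos}\|v\|^2$, and hence $\langle v,\delta\rangle^{2q}\le_{\rm sos}\|v\|^{2q-2}\langle v,\delta\rangle^2$. Put $B_*=2^{2q-1}\mathbb E[\mathbf 1_{\mathcal G_0}\delta\delta^\top]$, whose trace is at most $4^q/2$. Dropping the indicator from the noise term and using (F4), we get
$$\Psi(v)\le_{\rm sos}\|v\|^{2q-2}v^\top B_*v+(4Cq\beta^2)^q\|v\|^{2q}.$$
By (3) and $q\epsilon\ge2$, the last coefficient is at most $\eta/2$. Thus $B_*+I/d$ is feasible with an inverse polynomial margin.

For any feasible $B$ and any unit vector $v\perp V$, we have $\Psi(v)\le2\eta+\eta/4$. Suppose $\|P_{V^\perp}\delta_*\|>\frac14$, and take $v$ in the direction of this projection. Then (7) gives $\Psi(v)\ge\frac12w^28^{-2q}=4\eta$, a contradiction. Since $\|\delta_*\|\ge\frac12$, it follows that $\|P_V\delta_*\|\ge\frac14$. ∎

### D.6 Concluding the proof

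**Progress in a round.** Assume (I). The target satisfies $\|P_V\Delta\|\ge R/4$ if $V=V_0$, and otherwise with probability at least $0.8$ by Lemma 9. By Lemmas 6–8, with probability at least $\frac12$ the round finds a unit vector $u$ with $|\langle u,\Delta\rangle|\ge\gamma R$ for an unblocked type.

Since $\|\Delta\|_\infty\le1$, setting the large coordinates of $u$ to zero changes this inner product by at most
$$\sum_{e:\,|u_e|>1/(\gamma\Gamma)}|u_e|\le\gamma\Gamma\le\gamma R/2.$$
So that type becomes blocked.

**Progress through the scales.** Scores never decrease, and there are at most $k^2\le w^{-2}$ types. While a target exists, each round blocks a new type with conditional probability at least $\frac12$. By Hoeffding's bound for a binomial variable, a target remains after $\lceil8(w^{-2}+10L)\rceil$ rounds with probability at most $e^{-10L}$.

If no target remains, every type with $\|P_{V_0}\Delta\|\ge R/2$ has score at least $\gamma R/4$. Such a type is blocked at scale $R/2$. Thus the first part of (I) carries over to the next scale. It holds at the first scale because $\|\Delta\|\le n$.

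**The final test.** After the scale $R=2\Gamma$, every type $(i,j)$ with $i\ne j$ has score at least $\gamma\Gamma/2$. Types with $i=j$ have score $0$. Each pair of users is tested with a list independent of both users. By Lemma 2, all decisions in Step 3 are correct outside a negligible event. Since $\Gamma\ge1$, we have $J\le\log_2n+1$. The total failure probability is at most $(3J+1)(nN)^{-10}\le1/N$.

**Resources.** There are $O(w^{-2}L^2)$ rounds, and each call to Algorithm 2 uses $O(t\Lambda^9DL)$ users. As $\Lambda\le w^{-300/\epsilon}$, the total is $w^{-O(1/\epsilon)}D_0L^3$, which is within the budget of Theorem 2. Algorithm 3 adds $(n/w)^{O(1/\epsilon)}$ users per round. This is within the budget of Theorem 1, where $L\le2\log N$ and $L^3\le\sqrt N$. All trees, matrices and programs have size polynomial in $n$ and $N$. ∎

## E Proof of Proposition 1

Divide $g$ *movable* items into $\lceil g/W\rceil$ groups of size at most $W$. To group $j$, add $W$ items with distinct fixed scores in $(4jW-1,4jW+1)$. The $a$-th movable item of that group has score $4jW+as$, where $s\in\{\pm1\}$ is its own independent sign. This uses at most $2g+W$ items. Give all other items distinct fixed negative scores. Each sign equals $+1$ with probability $\frac34$ in the first component and $\frac14$ in the second.

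Every nonconstant coordinate of $X$ equals $\pm s/2$ for one sign $s$, and each sign controls between $W$ and $2W$ coordinates. Hoeffding's lemma gives (2) with $\tau^2=W/2$. The centers differ by $\frac12$ in each such coordinate, so $gW/4\le\Gamma^2\le gW/2$.

The signs are revealed independently, each with probability at most $\pi=\min\{1,2pW\}$. Hence the Hellinger affinity between the two laws of one user's data is at least
$$\big(1-\pi(1-\tfrac{\sqrt3}2)\big)^g\ge e^{-\pi g/6}.$$
The hypothesis gives
$$\pi g\le\frac{8\Gamma^2}{\max\{2W,1/p\}}\le\frac{10\Gamma^2}{\tau^2+1/p}\le\log N.$$
The Bayes error for one label is at least a quarter of the squared affinity, so it is at least $N^{-1/3}/4$. By independence, any estimate of the full label vector is correct with probability at most $(1-N^{-1/3}/4)^N$. A partition corresponds to at most two label vectors, which proves the bound. ∎

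## F Proof of Proposition 2

We use the standard parity argument for statistical queries (Blum et al., 1994). Related hardness results are known for product mixtures (Feldman et al., 2008) and for separated Gaussian mixtures (Diakonikolas et al., 2023).

Let $n'=\lfloor n/2\rfloor$. Give items $2j-1$ and $2j$ the scores $3j$ and $3j+s_j$, and give a leftover item the score $0$. Any product law on $s\in\{\pm1\}^{n'}$ defines a RUM with $\tau=\frac12$, whose ranking is equivalent to $s$. The single RUM corresponds to the uniform law.

Let $m=\lfloor(\log_2n)/q\rfloor$ and $g=m2^m$. For each polynomial of degree below $q$ over $\mathbb F_{2^m}$, list all its values and write each value as $m$ signs. This gives $k=2^{mq}\le n$ words of length $g$. Distinct words differ in at least $2^m-q+1\ge n^{1/q}/4$ positions. Any $q$ positions of a uniformly chosen word are independent and uniform.

For an injection $\iota:[g]\to[n']$, form one component per word. Place the word at the positions given by $\iota$, and leave the other signs uniform. The uniform mixture of these components has $\Gamma^2\ge n^{1/q}/4$.

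Let $\phi$ be a query, with Fourier coefficients $\widehat\phi$. Its expectations under the mixture and under the uniform law differ by at most
$$\sum_{S\subseteq[g],\ |S|>q}|\widehat\phi(\iota(S))|.$$
For uniformly random $\iota$, Parseval's identity and Cauchy–Schwarz bound the mean of this sum by
$$\sum_{j=q+1}^g\binom gj\binom{n'}j^{-1/2}\le\sum_{j>q}(g^2/n')^{j/2}\le n^{-q/4}.$$
The last step uses $g^2/n'\le n^{-1/2}$, which holds for large $n$.

By Markov's inequality, the uniform expectation is a valid answer for the mixture except with probability $n^{-q/8}$. Run a query algorithm on the uniform answers. If it makes at most $n^{q/8}/4$ queries, all the answers are also valid for the random mixture with probability at least $\frac34$. Its acceptance probabilities in the two cases can thus be made to differ by at most $\frac14$, whereas success probability $\frac23$ requires a difference of at least $\frac13$. ∎
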